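# How Effective Are $u^m$ and $u\cdot\log(u)$ in Nearly Crisp Fuzzy Clustering: An Asymptotic Gain over k-Means and a Sharp 94% Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The success of $u^m$ and $u\cdot\log(u)$ in fuzzy clustering has been explained by an invariance property. We study how accurate the resulting clusters are. We consider $n$ independent objects from a smooth light-tailed density whose k-means clusters are unique, nondegenerate, in general position, and not completely separated. For every such density and all large $n$, fuzzy c-means with $m=1+n^{-2/5}$ recovers these clusters more accurately, on average, than k-means itself. We compute the gain over k-means for all *nearly crisp* methods. These use arbitrary convex functions whose derivatives differ from the crisp ones by at most $n^{-1/3}$, up to logarithmic factors. For each such pair of functions, a weighted average of two invariant objective functions, chosen without knowing the density, asymptotically achieves at least $(3/\pi)^{4/3}\approx94\%$ of its gain. This constant is sharp. Quadratic functions achieve the remaining 6%.

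**Keywords:** fuzzy clustering, k-means, normalization invariance, second-order efficiency

## 1 Formulation of the Problem

**Crisp and fuzzy clustering: a brief reminder.** Suppose that objects $X_1,\dots,X_n\in\mathbb R^d$ are to be divided into $c\ge2$ clusters with prototypes $t=(t_1,\dots,t_c)$. Let $J_i=J_i(x,t)=|x-t_i|^2$. In k-means, an object $x$ costs $\min_iJ_i$, and the prototypes minimize the total cost.

Fuzzy clustering shares each object among the clusters, with degrees $u_i\ge0$ whose sum is 1. The cost of an object becomes

$$\Phi(J_1,\dots,J_c)=\min_u\sum_i\big(A(u_i)\cdot J_i+B(u_i)\big).\tag{1}$$

The pair $A(u)=u$, $B(u)=0$ gives k-means.

**Which functions are used.** The usual choices are fuzzy c-means, with $A(u)=u^m$ and $B=0$ [3], and the entropy method, with $A(u)=u$ and $B(u)$ proportional to $u\log u$ [11]. Quadratic functions have also been proposed, both for $A$ [9] and for $B$; see [11].

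Kosheleva, Kreinovich, and Kanzawa [10] set out to explain why $u^m$ and $u\log u$ perform best in experiments. They required that comparisons of costs should not change when all the degrees are multiplied by the same number. Up to equivalence, this leaves the pairs $(u^m,\ \mathrm{const}\cdot u^m)$ and $(u,\ \mathrm{const}\cdot u\log u)$.

**Remaining problem.** Invariance does not tell us how good the resulting clusters are. So two questions remain. Do these functions find clusters more accurately than k-means? And how much more could be gained by functions that nobody has tried?

We use a criterion that appears to favor the crisp method. The objects are a random sample, and the goal is to recover the k-means clusters of the whole population.

**What is known.** Pollard [12] proved a central limit theorem for k-means, and Yang [13] proved one for fuzzy c-means. For fixed $m$, the two methods generally converge to different prototypes. So, for our criterion, the fuzziness should decrease as $n$ grows. The convergence of entropy-type objective functions to the k-means one is studied in [6].

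In other statistical problems, slight smoothing is known to improve accuracy. This holds for distribution functions and quantiles [1, 5] and for quantile regression [7]. For distribution functions, the best nonnegative kernel is the uniform one, and other common kernels are almost as good [8]. We borrow the balance between variance and bias from this literature. To our knowledge, no corresponding result is available for fuzzy clustering.

**What we do in this paper.** We consider densities that are regular in the sense of Definition 2, with $c$ and $d$ fixed and $n\to\infty$. We prove the following.

- One formula gives the gain over k-means for all convex, nearly crisp methods (Proposition 1).
- Both $u^m$ and $u\log u$ beat k-means, with parameters that depend only on $n$ (Proposition 2).
- These functions are not exactly the best: quadratic functions can do slightly better (Proposition 3).
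- For any convex, nearly crisp pair $(A,B)$, a blend of two pairs from [10] achieves at least $(3/\pi)^{4/3}$ of its gain, for all regular densities simultaneously (Proposition 4).
- This constant cannot be increased, and no range of the coefficient of $u^m$ in $B$ can be left out (Proposition 5).

These results concern global minimizers. They do not cover a fixed exponent such as $m=2$.

## 2 Our Answer

**Main idea: look at the borders.** A nearly crisp method differs from k-means essentially only in thin layers around the borders between clusters. Let the thickness of these layers be $\varepsilon$. Sharing the border objects decreases the variance of the prototypes by an amount of order $\varepsilon/n$. It also creates a squared bias of order $\varepsilon^4$. The two effects balance at $\varepsilon=n^{-1/3}$.

We will see that the bias depends on $A$ and $B$ only through a quadratic polynomial in $J$. The invariant pairs produce the perfect squares $(aJ+b)^2$ with $a,b\ge0$, and every other attainable polynomial is an average of two such squares.

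Below, $\widetilde O(y_n)$ denotes a quantity bounded by $Cy_n(\log n)^C$ for some constant $C$ and all large $n$.

**Definition 1.**

- *By a* pair*, we mean continuous convex functions $A$ and $B$ on $[0,1]$ such that $A$ is nondecreasing, $A(0)=B(0)=B(1)=0$, and $A(1)=1$. Their right derivatives are denoted by $A'$ and $B'$.*
- *By a* blend*, we mean a cost $\Phi=\sum_l\lambda_l\Phi_l$ that is a finite convex combination of the costs (1) of pairs. A single pair is a special case.*
- *A sequence of blends, one for each $n$, is* nearly crisp *if, uniformly over all pairs involved and all $0<u<1$,*

$$|A'(u)-1|+|B'(u)|\le\widetilde O(n^{-1/3})\cdot\log\frac1{u(1-u)}.\tag{2}$$

- *For $a,b\ge0$, the* invariant pair *$I(a,b)$ is $A(u)=u^{1+a}$, $B(u)=b\,(u^{1+a}-u)/a$. For $a=0$, we take the limit $B(u)=b\,u\log u$.*
- *For $0\le a\le1$ and $b\ge0$, the* quadratic pair *$Q(a,b)$ is $A(u)=u-a\,u(1-u)$, $B(u)=-b\,u(1-u)$.*

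*Comment.* Up to equivalence, the pairs $I(a,b)$ are exactly the methods from [10] with $m\ge1$ and a nonnegative coefficient in $B$. Both $I(a,b)$ and $Q(a,b)$ satisfy (2) when $a+b=\widetilde O(n^{-1/3})$. The usual alternating algorithm applies to a blend, with one membership matrix for each pair.

We also need notation for the data. For a density $p$, the *distortion* is

$$R(t)=\int\min_iJ_i(x,t)\,p(x)\,dx.$$

The *cell* $V_i$ is the set where $J_i$ is the smallest, and $V_{ij}=V_i\cap V_j$ is a *border*. Let $\sigma_t$ be the measure that, on each $V_{ij}$ with $i<j$, equals the surface measure divided by $2|t_i-t_j|$. For $d=1$, surface measure means counting measure. Put $\gamma_i=\nabla_tJ_i$. On $V_{ij}$, we write $J=J_i=J_j$ and $v=\gamma_i-\gamma_j$.

**Definition 2.** *A density $p$ is* regular *if:*

- *it is twice continuously differentiable, and it decays exponentially together with its first and second derivatives;*
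- *$R$ has a unique minimizer $t^*$, up to renumbering, and its Hessian $\Gamma$ at $t^*$ is positive definite;*
- *any $d+1$ or fewer of the points $t_i^*$ are affinely independent, and no $d+2$ of them lie on a sphere;*
- *$\int p\,d\sigma>0$, where $\sigma=\sigma_{t^*}$.*

**Definition 3.** *Let $X_1,\dots,X_n$ be independent, with density $p$. Let $\hat t$ be any measurable minimizer of their total cost with all prototypes in the convex hull of the sample, numbered so as to be closest to $t^*$. We consider two* losses*:*

- *the* excess distortion *$\mathbb E R(\hat t)-R(t^*)$;*
- *the* labeling error*, i.e., the probability that the nearest prototype of a new object has different numbers in $\hat t$ and in $t^*$.*

*For either loss, the* gain *of a method is $1-(\text{its loss})/(\text{the loss of k-means})$.*

*Comment.* Such minimizers exist, since projecting a prototype onto the convex hull does not increase the cost. The second regularity condition is the one used in [12]. The last one says that the clusters are not completely separated.

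**Definition 4.** *For a pair, let*

$$\alpha(u)=A'(u)-A'(1-u),\quad\beta(u)=B'(u)-B'(1-u),\quad S_J(u)=J\alpha(u)+\beta(u).$$

*Its* profile *$F_J$ is the distribution function of $S_J(u)$ for $u$ uniform on $(0,1)$. The profile of a blend is the corresponding convex combination of profiles. In both cases, let*

$$q(J)=\int s^2\,dF_J(s),\qquad G(J)=\int F_J(s)\big(1-F_J(s)\big)\,ds,$$

$$D(t)=\frac12\int q(J)\,p\,d\sigma_t,\qquad\zeta=\nabla D(t^*).$$

*Comment.* For $J\ge0$, the function $S_J$ is nondecreasing and odd about $u=1/2$. So $F_J$ describes a symmetric distribution. Let $\psi$ be absolutely continuous, with $\psi'\in L^2$ and $\psi(0)=\psi(1)=0$. For a pair satisfying (2), we have

$$\psi(F_J(s))=\int_0^1\psi'(u)\big(1_{S_J(u)\le s}-1_{0\le s}\big)\,du,$$

and hence

$$\int\psi(F_J(s))\,ds=-\int_0^1\psi'(u)S_J(u)\,du.\tag{3}$$

Let $z_0(u)=\sqrt3\,(2u-1)$, a unit vector in $L^2(0,1)$. Taking $\psi(u)=u(1-u)$, we see that for a pair,

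$$q(J)=\|J\alpha+\beta\|^2,\qquad\sqrt3\,G(J)=\langle z_0,J\alpha+\beta\rangle.\tag{4}$$

In particular, $q$ is a polynomial of degree at most 2 with nonnegative coefficients. The vector $\zeta$ depends linearly on $q$.

**Proposition 1.** *For each regular density and each of the two losses, there is a positive semidefinite matrix $H$ such that the measure $d\nu=(v^THv)\,p\,d\sigma$ is nonzero and every nearly crisp sequence satisfies*

$$\mathrm{gain}=\int G(J)\,d\nu-n\cdot\zeta^TH\zeta+\widetilde O(n^{-1/2}).\tag{5}$$

*For the excess distortion, $H$ is positive definite.*

**Proof of Proposition 1.** Let $n$ be large, and put $\varepsilon=n^{-1/3}$ and $\theta=n^{-3}$. We call quantities of size $\widetilde O(\theta)$ *negligible*. Let $K$ be the ball $|x|\le\log^2n$, and let $U$ be the ball of diameter $n^{-1/7}$ centered at $t^*$.

By exponential decay, the parts of our integrals outside $K$ are negligible. So pointwise estimates are needed only where all $J_i$ are $\widetilde O(1)$.

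$1^\circ$. *Geometry of the cells.* Call $J_i-\min_jJ_j$ the $i$-th *gap*. There is a $\delta>0$ such that, for $t$ near $t^*$ and all $x$, at most $d+1$ gaps are $\le2\delta$. Indeed, $d+1$ small gaps confine $x$ to a bounded set. If no such $\delta$ existed, a limit point would be equidistant from $d+2$ of the points $t_i^*$.

Let $\varphi$ be smooth and nonincreasing, equal to 1 on $(-\infty,\delta]$ and to 0 on $[2\delta,\infty)$. For nonempty sets $T$ of at most $d+1$ indices, consider

$$\prod_{j\notin T}\Big(1-\prod_i\varphi(J_j-J_i)\Big).$$

The sum of these products is at least 1. Dividing by it gives a smooth partition of unity $\omega_T(x,t)$. Where $\omega_T>0$, all gaps with indices outside $T$ exceed $\delta$.

Fix one scalar coordinate $\tau$ of $t$. We have $\nabla_x(J_i-J_j)=2(t_j-t_i)$. By affine independence, there is a vector $Y_T(x,t)$ for which $\partial_\tau J_i+Y_T\cdot\nabla_xJ_i$ has the same value $\chi_T$ for all $i\in T$. Take the shortest such vector, and put $Y=\sum_T\omega_TY_T$ and $\chi=\sum_T\omega_T\chi_T$. Then

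$$\partial_\tau J_i+Y\cdot\nabla_xJ_i=\chi\quad\text{whenever the $i$-th gap is at most }\delta.\tag{6}$$

The field $Y$ grows at most linearly in $x$, and all derivatives of $Y$ and $\chi$ grow at most polynomially.

Let $x$ move with velocity $Y$ as $\tau$ changes. By (6), gaps smaller than $\delta$ stay constant. So the cells move with this flow, as do the layers $\{x\in V_i:J_j-J_i\le s\}$ for $s<\delta$.

Suppose that $f(x,t)$ is $C^1$ and decays exponentially with its first derivatives. By the transport theorem, the $\tau$-derivative of its integral over a cell or a layer is the integral of $\partial_\tau f+\operatorname{div}(fY)$. For a layer, integrate this identity in $\tau$, divide by $s$, and let $s\to0$. This gives

$$\partial_\tau\int_{V_{ij}}f\,d\sigma_t=\int_{V_{ij}}\big(\partial_\tau f+\operatorname{div}(fY)\big)\,d\sigma_t.\tag{7}$$

Since $p$ is $C^2$, these rules can be applied twice. Thus $\nabla R=\sum_i\int_{V_i}\gamma_i\,p\,dx$ has bounded second derivatives near $t^*$. The coefficients of $q$ are $\widetilde O(\varepsilon^2)$, so the first and second derivatives of $D$ are $\widetilde O(\varepsilon^2)$.

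Next, we describe a neighborhood of the borders. For $x\in V_{ij}$, let

$$x_s=x+s\,\frac{t_i-t_j}{2|t_i-t_j|^2}.$$

At $x_s$, we have $J_j-J_i=s$ and $J_i=J-s/2+O(s^2)$, where $J$ is the value at $x$. For small $w>0$, let $P_{ij}=\{x_s:x\in V_{ij},\ |s|\le w\}$. The volume element on this prism is $ds\,d\sigma_t$.

Let $E_{ij}$ be the set where the gaps $i$ and $j$, and no others, are $\le w$. The differences $J_k-J_i$ are affine in $x$. Hence each point of the symmetric difference of $E_{ij}$ and $P_{ij}$ has three gaps of size $O(w)$.

Call points with three such gaps *corner points*. For $d=1$, there are none. For $d\ge2$, they lie in intersections of two transversal slabs of thickness $O(w)$. So their measure, for any exponentially decaying weight, is $O(w^2)$.

$2^\circ$. *Membership degrees.* Consider one pair, and fix a measurable choice of the minimizing degrees in (1). Moving a little membership from cluster $i$ to another cluster $j$ cannot lower the cost. By convexity, for $y,y'\in(0,1)$,

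$$u_i>y,\ \ u_j<y'\quad\Longrightarrow\quad A'(y)J_i+B'(y)\le A'(y')J_j+B'(y').\tag{8}$$

By (2), both $A'-1$ and $B'$ are $\widetilde O(\varepsilon)$ on $[\theta,1-\theta]$. Also, the increments of $A(u)-u$ and $B(u)$ between any $u$ and $u'$ are $\widetilde O(\varepsilon)\cdot(|u-u'|+\theta)$.

Take $y=\theta$ and $y'=1-\theta$ in (8). We obtain a number $w=\widetilde O(\varepsilon)$ such that $u_i\le\theta$ whenever the $i$-th gap exceeds $w$. By (2), the tails of $F_J$ decay exponentially on the scale $\widetilde O(\varepsilon)$. We enlarge $w$ by a logarithmic factor so that these tails contribute negligibly outside $[-w,w]$.

Now consider $x_s\in P_{ij}\cap E_{ij}$. If $u_i>y$ with $y\in[\theta,1-\theta]$, then $u_j<1-y$, and (8) gives

$$\alpha(y)J_i+\beta(y)\le A'(1-y)\,s.$$

So $S_J(y)\le s+\eta$, where $\eta=\widetilde O(\varepsilon^2)$ is positive. Therefore $u_i\le F_J(s+\eta)+\theta$. Similarly, $u_j\le F_J(-s+\eta)+\theta$.

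The other degrees are negligible, and $F_J$ is symmetric. So, up to negligible terms, $u_i$ and $1-u_j$ lie between $F_J(s-2\eta)$ and $F_J(s+2\eta)$. The difference of these bounds has integral $4\eta$. Thus, for each $x\in V_{ij}\cap K$,

$$\int\big(|u_i-F_J(s)|+|1-u_j-F_J(s)|\big)\,ds=\widetilde O(\varepsilon^2),\tag{9}$$

where we integrate over those $s$ for which $x_s\in P_{ij}\cap E_{ij}$.

$3^\circ$. *Mean and covariance of the gradient.* Put $W_i=A(u_i)$ for a pair, and take the corresponding convex combination for a blend. Let

$$g(x,t)=\sum_iW_i\gamma_i,\qquad\mu(t)=\mathbb E\,g(X,t).$$

Denote the k-means versions by $W_i^0$ and $g^0$. We claim that, for $t\in U$,

$$\mu(t)=\nabla R(t)-\nabla D(t)+\widetilde O(\varepsilon^3).\tag{10}$$

By linearity, it is enough to consider a pair. Put $\Delta=\min_iJ_i-\Phi$. This function is locally Lipschitz in $x$. The cost with frozen degrees touches $\Phi$ from above, so almost everywhere

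$$\nabla_x\Delta=\sum_i(W_i^0-W_i)\nabla_xJ_i.$$

Use (6) and integrate by parts. Up to negligible terms, the $\tau$-component of $\nabla R-\mu$ equals

$$\int\Big[\Big(1-\sum_iW_i\Big)\chi p+\Delta\cdot\operatorname{div}(pY)\Big]dx.\tag{11}$$

Both $1-\sum_iW_i$ and $\Delta$ are $\widetilde O(\varepsilon)$, and both are negligible where only one gap is $\le w$. So the corner points contribute $\widetilde O(\varepsilon^3)$, and it remains to consider $P_{ij}\cap E_{ij}$. There, evaluating $\chi p$ and $\operatorname{div}(pY)$ at $x$ instead of $x_s$ changes the integral by $\widetilde O(\varepsilon^3)$.

On this set, $1-\sum_kW_k=\psi(u_i)$ up to negligible terms, where $\psi(u)=1-A(u)-A(1-u)$. By (9) and the bound on increments, replacing $u_i$ by $F_J(s)$ changes the integral by $\widetilde O(\varepsilon^3)$. Since $\psi'=-\alpha$ almost everywhere, (3) gives

$$\int\psi(F_J(s))\,ds=\langle\alpha,S_J\rangle=\tfrac12q'(J).$$

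To compute $\Delta$, we may ignore the clusters other than $i$ and $j$. Uniformly in $u$, the degrees $(u,1-u)$ cost

$$J_i+s+\int_0^u\big(S_J(y)-s\big)\,dy+\widetilde O(\varepsilon^2).$$

Minimizing over $u$, and writing $s_+=\max(s,0)$, we get

$$\Delta=\int_0^1\big(s-S_J(y)\big)_+\,dy-s_++\widetilde O(\varepsilon^2).$$

The integral of the main term over all $s$ is $q(J)/2$.

Extending these two approximations to the whole prism again costs $\widetilde O(\varepsilon^3)$. Therefore (11) equals

$$\frac12\int\big[q'(J)\chi p+q(J)\operatorname{div}(pY)\big]\,d\sigma_t+\widetilde O(\varepsilon^3).$$

By (6) and (7), the main term is $\partial_\tau D$. This proves (10).

Now take $t=t^*$ and any blend. On $P_{ij}\cap E_{ij}$, by (9), we may replace $g$ with $F_J(s)\gamma_i+(1-F_J(s))\gamma_j$, where $\gamma_i$ and $\gamma_j$ are evaluated at $x$. The integrated error is $\widetilde O(\varepsilon^2)$, as is the contribution of the corner points. After this replacement, $gg^T-g^0(g^0)^T$ becomes

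$$(F_J-1_{s>0})(\gamma_i\gamma_i^T-\gamma_j\gamma_j^T)-F_J(1-F_J)\,vv^T.$$

The first term integrates to 0 by symmetry. Since $\mu(t^*)=\widetilde O(\varepsilon^2)$, we obtain

$$\operatorname{Cov}g(X,t^*)=\Sigma-N+\widetilde O(\varepsilon^2),\qquad N=\int G(J)\,vv^Tp\,d\sigma.\tag{12}$$

Here $\Sigma=\operatorname{Cov}g^0(X,t^*)$. This matrix is block diagonal. It is positive definite, since $X$ has a density and each cell has positive probability.

$4^\circ$. *Dependence on the prototypes.* We claim that, for $t\in U$ and $1/n\le r\le n^{-1/7}$, there is a function $e_{t,r}=\widetilde O(1)$ on $K$ such that

$$\sup_{|t'-t|\le r}|g(x,t')-g(x,t)|\le e_{t,r}(x),\qquad\int_Ke_{t,r}\,p\,dx=\widetilde O(r).\tag{13}$$

It suffices to prove this for one weight $W_i$ of one pair.

Let $u$ and $u'$ be the degrees for two vectors $(J_k)$ and $(J_k')$. Suppose that $u_i'>u_i+2c\theta$. Then $u_j>u_j'+2\theta$ for some $j\ne i$. The midpoints $y_i=(u_i+u_i')/2$ and $y_j=(u_j+u_j')/2$ belong to $[\theta,1-\theta]$. Apply (8) to both vectors and add the results:

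$$A'(y_i)(J_i'-J_i)\le A'(y_j)(J_j'-J_j).$$

Thus, for some $j\ne i$ whose gap in the first vector is at most $w$,

$$(J_i'-J_j')-(J_i-J_j)\le\widetilde O(\varepsilon)\cdot\max_k|J_k'-J_k|.\tag{14}$$

For each set $T$ containing $i$, choose a bounded vector $y_T$ with $2y_T\cdot(t_j-t_i)=1$ for all $j\in T\setminus\{i\}$. For the other sets, put $y_T=0$. Choose $r'=\widetilde O(r)$ so that $r'\ge r$ and replacing $t$ by $t'$ changes each $J_i-J_j$ on $K$ by at most $r'/2$. Wherever $\omega_T(x,t)>0$, we then have, up to negligible terms,

$$W_i(x+r'y_T,t)\le W_i(x,t')\le W_i(x-r'y_T,t).\tag{15}$$

Indeed, at all three arguments, the gaps outside $T$ exceed $w$. If $i\notin T$, all three weights are negligible. If $i\in T$, a violation would give (14) for some $j\in T$. Its left side would be at least $r'/2$ and its right side would be $\widetilde O(\varepsilon r)$, which is impossible.

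Multiply the difference of the outer terms of (15) by $\omega_T$ and sum over $T$. Up to a negligible term, this sum bounds the oscillation of $W_i$. To integrate it against $p$, move the shifts onto $\omega_Tp$. Since $0\le W_i\le1$ and $\nabla_x(\omega_Tp)$ is integrable, the result is $O(r')$. This proves (13).

$5^\circ$. *Linearization of the sample prototypes.* The probability that some $X_k$ lies outside $K$ decreases faster than any power of $n$. Since $|\hat t_i|\le\max_k|X_k|$, the Cauchy–Schwarz inequality shows that such samples contribute negligibly to both losses.

So we may draw the sample from $p$ conditioned on $K$, and redefine $\mu$ accordingly. Formulas (10), (12), and (13) remain valid, and all the random quantities below are $\widetilde O(1)$. Put

$$Z(t)=\frac1n\sum_kg(X_k,t)-\mu(t).$$

With probability $1-O(\theta)$, the sample is *good*, in the sense that

$$\hat t\in U,\qquad Z(t^*)=\widetilde O(n^{-1/2}),$$

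$$|Z(t)-Z(t')|=\widetilde O\big(\sqrt{|t-t'|/n}+1/n\big)\quad\text{for all }t,t'\in U.\tag{16}$$

Let us check these three statements.

- We have $|\Phi-\min_iJ_i|=\widetilde O(\varepsilon)$. Hoeffding's inequality on a $1/n$-net of prototypes in $K$ then gives $R(\hat t)\le R(t^*)+\widetilde O(\varepsilon)$. Every minimizing sequence of $R$ tends to $t^*$ after renumbering: otherwise, its prototypes with finite limits would yield another minimizer. Since $\Gamma$ is positive definite, $|\hat t-t^*|=\widetilde O(n^{-1/6})$, and so $\hat t\in U$.
- The bound on $Z(t^*)$ follows from Hoeffding's inequality.
- For points $t,t'$ of a $1/n$-net of $U$, (13) bounds the variance of $g(X,t)-g(X,t')$ by $\widetilde O(|t-t'|+1/n)$. Bernstein's inequality and the union bound give (16) on the net. They also show that the sample means of the functions $e_{t,1/n}$ are $\widetilde O(1/n)$ for all net points $t$. This extends (16) to $U$.

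The point $\hat t$ minimizes the total cost with frozen degrees, so $\mu(\hat t)+Z(\hat t)=0$. For a good sample, (10) and (16) give $\nabla R(\hat t)=\widetilde O(n^{-1/2})$, and hence $\hat t-t^*=\widetilde O(n^{-1/2})$. Expanding (10) and using $\varepsilon^3=1/n$, we get a representation of Bahadur's type [2]:

$$\Gamma(\hat t-t^*)=L-\xi+\widetilde O(1/n),\tag{17}$$

$$L=\zeta-Z(t^*)=\widetilde O(n^{-1/2}),\qquad\xi=Z(\hat t)-Z(t^*)=\widetilde O(n^{-3/4}).$$

The bound on $\xi$ alone would give a relative error of order $n^{-1/4}$, which is larger than the effect that we want to compute. So we need to show that $\xi$ is almost uncorrelated with $L$. We do this by replacing one object, as in [4].

Replace $X_k$ by an independent copy, and mark the resulting quantities by primes. This changes $Z$ and $L$ by $\widetilde O(1/n)$. If both samples are good, then (16) and (17) show that $r=|\hat t-\hat t'|$ satisfies $r\le\widetilde O(\sqrt{r/n}+1/n)$. Hence $r=\widetilde O(1/n)$.

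We have $\xi=\frac1n\sum_kh(X_k,\hat t)$, where

$$h(x,t)=g(x,t)-g(x,t^*)-\mu(t)+\mu(t^*).$$

Condition on a good primed sample, and let $\mathbb E_k$ denote the expectation over $X_k$, which is independent of that sample. By (13),

$$\mathbb E_kh(X_k,\hat t')=0,\qquad\mathbb E_k|h(X_k,\hat t')|=\widetilde O(n^{-1/2}),$$

$$\mathbb E_k\big[\,|h(X_k,\hat t)-h(X_k,\hat t')|\cdot1_{\text{the original sample is good}}\big]=\widetilde O(1/n).\tag{18}$$

For a scalar function $f$, split $f(L)h(X_k,\hat t)$ into three terms:

$$f(L')h(X_k,\hat t')+\big(f(L)-f(L')\big)h(X_k,\hat t')+f(L)\big(h(X_k,\hat t)-h(X_k,\hat t')\big).\tag{19}$$

Take $f$ to be a coordinate function, and apply the three estimates (18) to these three terms. Samples that are not good contribute negligibly. We obtain $\mathbb E[L\xi^T]=\widetilde O(n^{-3/2})$.

$6^\circ$. *The excess distortion.* By (17) and Taylor's formula, this loss is

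$$\tfrac12\mathbb E\big[(L-\xi)^T\Gamma^{-1}(L-\xi)\big]+\widetilde O(n^{-3/2}).$$

The terms containing $\xi$ are $\widetilde O(n^{-3/2})$. By (12), the loss therefore equals

$$\frac1{2n}\operatorname{tr}\big[\Gamma^{-1}(\Sigma-N+n\zeta\zeta^T)\big]+\widetilde O(n^{-3/2}).$$

This also applies to k-means, with $N=0$ and $\zeta=0$. Dividing, we get (5) with $H=\Gamma^{-1}/\operatorname{tr}(\Gamma^{-1}\Sigma)$. The measure $\nu$ is nonzero because $|v|^2=8J>0$.

$7^\circ$. *The labeling error.* Use the prisms from $1^\circ$ at $t^*$, now with $w=\widetilde O(n^{-1/2})$. Choose this $w$ larger than the change, from $t^*$ to $\hat t$, of any $J_i-J_j$ on $K$ for a good sample.

Points of $K$ with only one gap $\le w$ keep their labels. A point $x_s\in P_{ij}\cap E_{ij}$ changes its label when $s$ and $s-v\cdot(\hat t-t^*)+\widetilde O(1/n)$ have different signs. Hence, with $y=\Gamma^{-1}v$, the labeling error is

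$$\int\mathbb E\,|y\cdot(L-\xi)|\;p\,d\sigma+\widetilde O(1/n).$$

By homogeneity, it is enough to estimate the expectation uniformly for $|y|=1$.

By the Berry–Esseen theorem, the distribution function of $y\cdot L$ is within $\widetilde O(n^{-1/2})$ of the normal one with the same mean and variance. In particular,

$$\mathbb P(|y\cdot L|\le r)=\widetilde O(r\sqrt n+n^{-1/2}).\tag{20}$$

The difference between $|y\cdot(L-\xi)|$ and $|y\cdot L|-\operatorname{sgn}(y\cdot L)\,y\cdot\xi$ is at most $2|\xi|$, and it vanishes unless $|y\cdot L|\le|\xi|$. By (20), its expectation is $\widetilde O(1/n)$.

Next, apply (19) to $f(L)=\operatorname{sgn}(y\cdot L)$. The values $f(L)$ and $f(L')$ can differ only if $|y\cdot L'|=\widetilde O(1/n)$. This event depends only on the primed sample and has probability $\widetilde O(n^{-1/2})$. So (18) gives $\mathbb E[f(L)\xi]=\widetilde O(1/n)$. Thus we may drop $\xi$.

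We may also replace $y\cdot L$ by the corresponding normal variable, with an error $\widetilde O(1/n)$. To see this, integrate the Berry–Esseen bound over an interval of length $\widetilde O(n^{-1/2})$, outside which both tails are negligible.

A normal variable with mean $a$ and standard deviation $s$ has expected absolute value $\sqrt{2/\pi}\,\big(s+a^2/(2s)\big)+O(a^4/s^3)$. Put $s_y=\sqrt{y^T\Sigma y}$. By (12), the labeling error equals

$$\sqrt{\frac2{\pi n}}\int\Big(s_y-\frac{y^T(N-n\zeta\zeta^T)y}{2s_y}\Big)p\,d\sigma+\widetilde O(1/n).$$

This gives (5) with

$$H=\int\frac{yy^T}{2s_y}\,p\,d\sigma\Big/\int s_y\,p\,d\sigma.$$

Finally, $v^T\Gamma^{-1}v>0$. By continuity, $v^THv>0$ at every point of the relative interior of a $(d-1)$-dimensional border at which $p>0$. So $\nu\ne0$. ∎

**Profiles of the standard pairs.** Let us write $h=aJ+b$. For $Q(a,b)$, we have $S_J(u)=2h\cdot(2u-1)$, so

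$$q=\tfrac43h^2,\qquad G=\tfrac23h.\tag{21}$$

For $I(a,b)$, expanding $u^a$ gives

$$S_J(u)=h\cdot\Big(\log\frac u{1-u}+O\Big(a\log^2\frac1{u(1-u)}\Big)\Big).$$

For a nearly crisp blend of invariant pairs, dropping the remainder changes the coefficients of $q$ by $\widetilde O(1/n)$. It changes $F_J$ in the $L^1$ norm, and hence $G(J)$, by $\widetilde O(n^{-2/3})\cdot(1+J)$. Both changes are absorbed by the error term in (5).

So, when using (5), we can and will treat the profile of $I(a,b)$ as the logistic function $1/(1+e^{-s/h})$. For this function,

$$q=\frac{\pi^2}3h^2,\qquad G=h.\tag{22}$$

**Proposition 2.** *Let $1/3<\rho<1/2$. Consider fuzzy c-means with $m=1+n^{-\rho}$, or the entropy method with $B(u)=n^{-\rho}\,u\log u$. For every regular density and either loss, the gain is $(C+o(1))\,n^{-\rho}$ for some $C>0$.*

*If $n^{-\rho}$ is replaced by a sufficiently small multiple of $n^{-1/3}$, depending on the density, then the gain is positive and of order $n^{-1/3}$.*

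**Proof of Proposition 2.** By (5) and (22), the gain of $I(a,0)$ is

$$a\int J\,d\nu-C'na^4+\widetilde O(n^{-1/2})$$

for a constant $C'\ge0$. The integral is positive, since $J>0$ on the borders. For $a=n^{-\rho}$, the other two terms are $o(a)$. When $na^3$ is a small constant, the first term still dominates. The same argument applies to $I(0,b)$, with $\int d\nu$ in place of $\int J\,d\nu$. ∎

*Comment.* Thus fuzzy clustering beats k-means even when new objects are judged by the k-means cost itself. The excess distortion is asymptotically proportional to $1/n$, so a gain of order $n^{-1/3}$ is worth order $n^{2/3}$ additional objects.

Let us now compare different functions. Put

$$\kappa=(3/\pi)^{4/3}=0.940\ldots$$

**Proposition 3.** *Fix a regular density and a loss. Consider only nearly crisp pairs with $B=0$, or only those with $A(u)=u$. Assume that $\zeta^TH\zeta>0$ when $\zeta$ is computed from $q=J^2$ in the first case, or from $q=1$ in the second. Then, for some $C>0$:*

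- *the largest possible gain is $(C+o(1))\,n^{-1/3}$, and quadratic pairs attain it;*
- *the largest gain of $u^m$ in the first case, and of $u\log u$ in the second, is $(\kappa C+o(1))\,n^{-1/3}$.*

**Proof of Proposition 3.** In the first case, put $s=\|\alpha\|$ and define $e$ by $\langle z_0,\alpha\rangle=es$. In the second case, use $\beta$ instead of $\alpha$. By (4), the main terms of (5) are $C_1es-C_2ns^4$, where $C_1,C_2>0$ do not depend on the pair. We have

$$\max_{s\ge0}\,(C_1es-C_2ns^4)=\tfrac34(C_1e)^{4/3}(4C_2n)^{-1/3},\tag{23}$$

and the maximum is attained at $s=O(n^{-1/3})$. The Cauchy–Schwarz inequality gives $e\le1$. By (21), quadratic pairs have $e=1$. By (22), invariant pairs have $e=3/\pi$. ∎

*Comment.* The number $e$ does not depend on the density, the dimension, the number of clusters, or the loss. So, under the assumption of Proposition 3, optimally scaled functions within either class are always ranked in the same order.

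In general, $A$ and $B$ can have unrelated shapes, and their biases can cancel. The following result covers this case too, and it needs no assumption on $\zeta$.

**Proposition 4.** *For every nearly crisp sequence of pairs $(A,B)$, there is a nearly crisp sequence of blends of at most two invariant pairs such that, for every $c$ and $d$, every regular density, and both losses,*

$$\mathrm{gain}(\text{blend})\ge\kappa\cdot\mathrm{gain}(A,B)-\widetilde O(n^{-1/2}).$$

*If $\alpha$ and $\beta$ are linearly dependent, in particular if $B=0$ or $A(u)=u$, then one invariant pair suffices. The same statements hold for quadratic pairs, with 1 in place of $\kappa$.*

**Proof of Proposition 4.** We first construct weights $\lambda_l\ge0$ with sum 1 and functions $h_l(J)=a_lJ+b_l$, $l=1,2$, whose coefficients are nonnegative and $\widetilde O(n^{-1/3})$. Up to negligible changes in the coefficients of $q$ and $G$, they will satisfy

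$$\sum_l\lambda_lh_l(J)^2=q(J),\qquad\sum_l\lambda_lh_l(J)\ge\sqrt3\,G(J)\quad\text{for all }J\ge0.\tag{24}$$

If $\alpha$ and $\beta$ are linearly dependent, then by (4) the single function $h=\|\alpha\|J+\|\beta\|$ works.

Otherwise, clip $\alpha$ and $\beta$ to $[-w,w]$. By (2), we can choose $w=\widetilde O(n^{-1/3})$ so that this affects only values $u$ within $n^{-3}$ of 0 or 1. The coefficients in (4) then change negligibly. If the clipped functions are dependent, we proceed as above. So assume that they span a plane.

Both functions are nonzero, nondecreasing, and odd about $1/2$. Hence the angle between them is acute, and both have positive scalar products with $z_0$.

Project $z_0$ onto the convex cone spanned by $\alpha$ and $\beta$, and let $z$ be the unit vector in the direction of this projection. Projection onto a cone does not decrease scalar products with its elements, and the projection has norm at most 1. Therefore

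$$\langle z,y\rangle\ge\langle z_0,y\rangle\quad\text{for all $y$ in the cone}.\tag{25}$$

Choose an orthonormal basis $f_1,f_2$ of the plane in which $\alpha$ and $\beta$ have polar angles $\psi$ and $\pi/2-\psi$, where $0<\psi<\pi/4$. The polar angle $\phi$ of $z$ lies between these two angles. Put

$$\lambda_l=\langle z,f_l\rangle^2,\qquad h_l(J)=\frac{\langle J\alpha+\beta,f_l\rangle}{\langle z,f_l\rangle}.$$

The coefficients of $h_l$ are nonnegative. The two sums in (24) equal $\|J\alpha+\beta\|^2$ and $\langle z,J\alpha+\beta\rangle$. So (24) follows from (4) and (25).

Let us bound the coefficients. First,

$$a_2=\|\alpha\|\,\frac{\sin\psi}{\sin\phi}\le w.$$

Next, $\cos(\phi-\psi)\le\cos\phi+\sin\psi\le2\cos\phi$, so

$$a_1\le\frac{\|\alpha\|}{\cos\phi}\le\frac{2\|\alpha\|^2}{\langle z,\alpha\rangle}\le\frac{2\|\alpha\|^2}{\langle z_0,\alpha\rangle}.$$

Chebyshev's inequality for nondecreasing functions on $[1/2,1]$ gives

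$$\langle z_0,\alpha\rangle\ge\frac{\sqrt3}2\int_0^1|\alpha|\,du\ge\frac{\sqrt3}{2w}\|\alpha\|^2.$$

Thus $a_1\le3w$. By symmetry, $b_1,b_2\le3w$. This completes the construction.

Now let $k=\kappa^{1/4}$, so that $k^3=3/\pi$. Blend the pairs

$$I\Big(\frac{k\sqrt3}\pi a_l,\ \frac{k\sqrt3}\pi b_l\Big)$$

with weights $\lambda_l$, and mark the quantities of this blend by bars. By (22) and (24), $\bar q=k^2q$, and hence $\bar\zeta=k^2\zeta$. Since $F(1-F)$ is concave in $F$,

$$\bar G\ge\frac{k\sqrt3}\pi\sum_l\lambda_lh_l\ge\frac{3k}\pi G=\kappa G.$$

So the positive term in (5) is multiplied by at least $\kappa$, and the negative term by exactly $k^4=\kappa$. This gives the desired inequality. The construction used only $A$, $B$, and $n$.

For quadratic pairs, blend the pairs $Q(\sqrt3a_l/2,\ \sqrt3b_l/2)$ instead. Then (21) and (24) give $\bar q=q$ and $\bar G\ge G$. ∎

**Proposition 5.** *Let the loss be the excess distortion.*

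- *There are a regular density and a nearly crisp sequence of quadratic pairs with gain $(C+o(1))\,n^{-1/3}$, $C>0$, such that every nearly crisp sequence of blends of invariant pairs has gain at most $(\kappa C+o(1))\,n^{-1/3}$.*
- *For every $\rho\ge0$, there is a regular density with the following property. A nearly crisp sequence $I(a,\rho a)$ has positive gain of order $n^{-1/3}\log n$. However, for each fixed $\delta>0$, nearly crisp blends of pairs $I(a,b)$ with $|b-\rho a|\ge\delta(a+b)$ have gain at most $O(n^{-1/3})$.*

**Proof of Proposition 5.** We start with two preparations.

*An inequality for blends.* Every mixture of centered logistic distributions satisfies

$$G\le\frac{\sqrt{3q}}\pi.\tag{26}$$

Indeed, let $S$ and $S'$ be independent with this distribution, and let $\phi$ be their characteristic function. Then

$$G=\tfrac12\mathbb E|S-S'|=\frac1\pi\int_0^\infty\frac{1-\phi(y)^2}{y^2}\,dy.$$

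The logistic characteristic function with scale $h$ is $\prod_{j\ge1}(1+h^2y^2/j^2)^{-1}$. It is log-convex, and hence convex, in $h^2$. By Jensen's inequality, $\phi$ is at least the logistic characteristic function with the same variance. So (26) follows from (22).

*Test densities.* Let $c=2$ and $d\in\{1,2\}$. Place $t_1^*$ and $t_2^*$ at $-r$ and $r$ on the first axis. Let $p_0$ consist of two equal, narrow, smooth radial bumps centered at these points. Its unique optimum is $t^*$, and the Hessian there is positive definite.

Take any smooth, nonnegative, compactly supported function that vanishes for $|x_1|\ge r/2$ and is not identically zero on $x_1=0$. If $d=2$, let it be even in $x_2$. Add bumps at $\pm2r$ on the first axis so that the centers of mass of the two half-spaces become $t_1^*$ and $t_2^*$. Call the result $p_1$.

The point $t^*$ is stationary for the density proportional to $p_0+\eta p_1$. For small $\eta>0$, it remains the unique optimum, with a positive definite Hessian. So this density is regular. Near the border, it is proportional to the function that we started with.

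*The first statement.* Take $d=1$ and a test density with $p(0)>0$ and $p'(0)\ne0$. For the prototypes $z\pm r$,

$$D=\frac{q(r^2)\,p(z)}{8r}.$$

For $q\ne0$, put $s=\sqrt{q(r^2)}$ and $\omega=r^2q'(r^2)/q(r^2)$. The coefficients of $q$ are nonnegative, so $\omega\in[0,2]$. Differentiation gives $\zeta=s^2y(\omega)$ for a continuous vector function $y$. This function never vanishes, because $\partial_zD\ne0$. Hence

$$C_2=\min_{0\le\omega\le2}y(\omega)^THy(\omega)>0.$$

Let $\sqrt3\,C_1$ be the mass of $\nu$, which is concentrated at one point. By (26), the main terms of (5) for any blend of invariant pairs are at most

$$\frac3\pi C_1s-C_2ns^4.$$

Every $\omega\in[0,2]$ is realized by some square $(aJ+b)^2$ with $a,b\ge0$. So, by (21), quadratic pairs attain $C_1s-C_2ns^4$. The statement now follows from (23).

*The second statement.* Take $d=2$ and $3r^2>\rho$. Choose a test density that is proportional to $k(x_2)+x_1\ell(x_2)$ near the border. Here $k\ge0$ and $\ell$ are smooth, even, compactly supported functions, and the support of $\ell$ lies in $\{k>0\}$. For the prototypes $(z\pm r,0)$,

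$$D=\frac1{8r}\int q(J)\,p(z,y)\,dy,\qquad J=r^2+y^2.$$

By symmetry, the components of $\zeta$ along the second axis vanish. The other two are determined by $\partial_rD$ and $\partial_zD$. These derivatives are fixed positive multiples of

$$\int\big(2r^2q'(J)-q(J)\big)\,k(y)\,dy\quad\text{and}\quad\int q(J)\,\ell(y)\,dy.$$

For $q=(J+\rho)^2$, the factor multiplying $k$ is $(J+\rho)(4r^2-J-\rho)$. It is positive at $y=0$ and negative for large $|y|$. So we can choose $k\ne0$ for which the first integral vanishes for this $q$.

The functions $1$, $J$, and $J^2$ are linearly independent on every interval of values of $y$. So we can choose $\ell$ for which the second integral equals $q(-\rho)$ for all polynomials $q$ of degree at most 2.

With these choices, $I(a,\rho a)$ has $\zeta=0$. For $a=n^{-1/3}\log n$, formula (5) gives a positive gain of order $n^{-1/3}\log n$.

Now consider a blend whose pairs satisfy $|b_l-\rho a_l|\ge\delta(a_l+b_l)$, and put $s^2=\sum_l\lambda_l(a_l+b_l)^2$. Then

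$$q(-\rho)=\frac{\pi^2}3\sum_l\lambda_l(b_l-\rho a_l)^2\ge\delta^2s^2.$$

So $|\zeta|$ is at least a constant multiple of $s^2$. By (26) and the positive definiteness of $H$, the main terms of (5) are at most $C_1s-C_2ns^4$ for some $C_1,C_2>0$. By (23), this is $O(n^{-1/3})$. ∎

*Comment.* Propositions 4 and 5 describe, in terms of accuracy, the role of the family found in [10]. For regular densities and convex, nearly crisp pairs, trying other functions can asymptotically improve on its blends by a factor of at most $1/\kappa\approx1.063$ in the gain. If any open interval of ratios $b/a$ is removed from the family, no constant-factor guarantee remains. Whether a similar guarantee holds at a fixed level of fuzziness is an open question.

## References

1. A. Azzalini, "A note on the estimation of a distribution function and quantiles by a kernel method", *Biometrika*, 1981, Vol. 68, pp. 326–328.
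2. R. R. Bahadur, "A note on quantiles in large samples", *Annals of Mathematical Statistics*, 1966, Vol. 37, pp. 577–580.
3. J. C. Bezdek, *Pattern Recognition with Fuzzy Objective Function Algorithms*, Plenum, New York, 1981.
4. O. Bousquet and A. Elisseeff, "Stability and generalization", *Journal of Machine Learning Research*, 2002, Vol. 2, pp. 499–526.
5. M. Falk, "Relative deficiency of kernel type estimators of quantiles", *Annals of Statistics*, 1984, Vol. 12, pp. 261–268.
6. F. de J. Felix Arredondo, M. A. Ucan Puc, and C. Astengo Nouguez, "K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with entmax", arXiv:2603.04625, 2026.
7. M. Fernandes, E. Guerre, and E. Horta, "Smoothing quantile regressions", *Journal of Business & Economic Statistics*, 2021, Vol. 39, pp. 338–357.
8. M. C. Jones, "The performance of kernel density functions in kernel distribution function estimation", *Statistics & Probability Letters*, 1990, Vol. 9, pp. 129–132.
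9. F. Klawonn and F. Höppner, "What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier", in: *Advances in Intelligent Data Analysis V*, Springer, 2003, pp. 254–264.
10. O. Kosheleva, V. Kreinovich, and Y. Kanzawa, "Why $u^m$ and $u\cdot\log(u)$ are the most effective nonlinear functions in fuzzy clustering: theoretical explanation of the empirical fact".
11. S. Miyamoto, H. Ichihashi, and K. Honda, *Algorithms for Fuzzy Clustering*, Springer, Berlin, 2008.
12. D. Pollard, "A central limit theorem for k-means clustering", *Annals of Probability*, 1982, Vol. 10, pp. 919–926.
13. M.-S. Yang, "On asymptotic normality of a class of fuzzy c-means clustering procedures", *International Journal of General Systems*, 1994, Vol. 22, pp. 391–403.
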